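# On Identifying Unreliable Sensors Without the Ground Truth: A Short Proof by Adding Fair Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

When several sensors observe one quantity, it is useful to know which of them can be trusted, even if the true value is never disclosed. Yazidi, Oommen and Goodwin showed that a team of Learning Automata (LA) can find this out by comparing each sensor with the majority of the others. Their theorem concerns an even number $N$ of binary sensors of two types, with independent symmetric errors. It assumes that, after any one sensor is removed, the expected number of correct readings exceeds $N/2$. The automata then classify the sensors correctly with a probability that tends to one as the step size tends to zero. The original proof imports two substantial results: a jury theorem for unequal voters, and the $\epsilon$-optimality of the Linear Reward-Inaction scheme. We give a short proof that imports neither. Its main idea is to enlarge the electorate with fair coins, two at a time. No such pair makes the majority more accurate, and some pair makes it less accurate, yet the limiting accuracy is at least one half. A single convexity estimate then settles the behavior of the automata. The proof allows each sensor its own accuracy and gives an explicit error bound. It also covers the mirror case, in which the same expectation is always below $N/2-1$.

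**Keywords:** *Sensor Fusion, Learning Automata, Condorcet Jury Theorem*

## 1 Introduction

Monitoring systems often use redundant sensors, so that the errors of one device can be outweighed by the readings of the others. Such a system works better if it knows which devices are usually wrong. The obvious test is to compare each device with the true value, but that value may never be available.

Yazidi, Oommen and Goodwin [14] proposed using the majority of the remaining sensors in its place. They attach an automaton to each sensor, which learns whether the sensor usually agrees or disagrees with that majority. Their main result [14, Theorem 3] states that this separates reliable from unreliable sensors, provided that the errors are independent and the group is sufficiently accurate on average. Later work removes the assumption on average accuracy by using a different, game-theoretic scheme [13]. Our concern is the original scheme and its proof.

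The central question is why the majority is right more often than not. An average accuracy above $1/2$ does not suffice. Three sensors with accuracies $1$, $0.26$ and $0.26$ have such an average, but their majority is right with probability only $1-0.74^2=0.4524$. The fact that is needed is the following *majority inequality*: if $2m-1$ independent votes contain more than $m$ correct ones on average, then their majority is correct with probability above $1/2$.

We briefly review the known routes to this fact. In [14] it is taken from a stronger jury theorem in Boland [1], which rests on Hoeffding's comparison of unequal trials with binomial ones [4]. It is also essentially the median theorem of Jogdeo and Samuels [5], later rederived by Siegel [11] within an analytic theory of median bounds. The proofs in [4, 5] use an extremal method that goes back to Tchebychev. One optimizes over all vectors of success probabilities with a given sum, reduces to vectors having at most one value other than $0$ and $1$, and then analyzes the resulting shifted binomial laws.

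Our proof has no optimization problem and no reduction to equal accuracies. We add fair coins to the electorate, so that only the two outcomes decided by a single vote have to be compared. That comparison is a short induction. We have not seen this derivation of the majority inequality elsewhere, and it is the contribution of this paper.

Its ingredients have clear precedents. The comparison of two adjacent outcomes (Lemma 1) is due to Darroch [2] and Samuels [9], and we claim no novelty for it or for the counting identity in its proof. Adding two voters at a time is a standard way to prove Condorcet's theorem for equal voters; see, for example, [10]. Our step can also be read as Hoeffding's pairwise averaging, applied to an extra pair of voters with accuracies $0$ and $1$. Tail probabilities that decrease to $1/2$ appear in [12] for Poisson laws and in [5] for binomial laws. The closest general comparison is that of Fokkink, Papavassiliou and Pelekis [3], who show under skewness assumptions that an independent summand lowers such a tail.

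The second result imported by [14] is the $\epsilon$-optimality of the learning rule. It goes back to Norman [8], and the exponential test function that we use is classical [7, 8]. Lamberton, Pagès and Tarrès [6] give another proof, which estimates the derivatives of an infinite series. We borrow their summability argument for convergence, and arrange the calculation so that one inequality gives both convergence and the error bound.

### 1.1 Paper Organization

Section 2 fixes the model, and Section 3 describes the learning rule. Section 4 contains all the proofs, with the main result appearing as Theorem 3. Section 5 evaluates the error bound in a small example, and Section 6 concludes.

## 2 Modeling the Problem

There are $N=2m$ sensors $s_1,\dots,s_N$. At time $n$, the unknown truth is $T(n)\in\{0,1\}$, and sensor $s_i$ reports $x_i(n)\in\{0,1\}$. The report is correct with probability $p_i$, whatever the truth is. As in the analysis of [14], the events $\{x_i(n)=T(n)\}$ are independent across sensors and times. We omit $n$ when only one instant is involved.

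Each sensor belongs either to the reliable set $\mathcal S_R=\{s_i:p_i>1/2\}$ or to the unreliable set $\mathcal S_U=\{s_i:p_i<1/2\}$. Let $y_i$ be the majority reading of the $2m-1$ sensors other than $s_i$, and put

$$\mu_i=\sum_{j\ne i}p_j,\qquad a_i=\Pr(x_i=y_i),\qquad \rho_i=\frac{\min(a_i,1-a_i)}{\max(a_i,1-a_i)}.$$

Note that $\rho_i<1$ whenever $a_i\neq 1/2$.

The *two-type model* of [14] has $N_R$ sensors of accuracy $p_R>1/2$ and $N_U$ sensors of accuracy $p_U<1/2$. The hypothesis of its main theorem, that truth prevails, is

$$(N_R-1)p_R+N_Up_U>N/2. \tag{T}$$

The mirror hypothesis, that lying prevails, is

$$N_Rp_R+(N_U-1)p_U<N/2-1. \tag{L}$$

The left side of (T) is $\mu_i$ for a reliable sensor. The left side of (L) is $\mu_i$ for an unreliable sensor, and it is the larger of the two, by $p_R-p_U$. Hence (T) gives $\mu_i>m$ for every $i$, and (L) gives $\mu_i<m-1$ for every $i$. We make no other use of the two-type assumption.

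## 3 Stochastic Learning Automata

A two-action automaton repeatedly draws an action at random, and is then rewarded or penalized. The Linear Reward-Inaction ($L_{RI}$) rule has a parameter $\theta\in(0,1)$. After a reward, it multiplies the probability of the action that was not chosen by $\theta$, and gives the remaining probability to the chosen action. After a penalty, it changes nothing.

Suppose that, given the past, the two actions are rewarded with fixed probabilities $a$ and $b$. Let $P(n)$ be the probability of choosing the first action, and let $\lambda=1-\theta$ be the step size. Given the past, and writing $P=P(n)$, we have

$$P(n+1)=\begin{cases}P+\lambda(1-P)&\text{with probability } aP,\\ P-\lambda P&\text{with probability } b(1-P),\\ P&\text{otherwise.}\end{cases}\tag{1}$$

The limit of $P(n)$ is a random variable. The customary statement $\lim_{\theta\to1}\lim_{n\to\infty}P(n)=1$ means that the inner limit exists almost surely, and that it tends to $1$ in probability (equivalently, in mean) as $\theta\to1$.

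## 4 The Solution

### 4.1 Overview of the Solution

We first prove the majority inequality and deduce which sensors tend to agree with their peers. We then show that the automata detect this tendency.

A *Bernoulli sum* is a finite sum of independent $\{0,1\}$-valued variables, whose means may differ.

**Lemma 1.** *Let $X$ be a Bernoulli sum, and let $k\ge0$ be an integer with $E[X]>k$. Then $\Pr(X=k)\ge\Pr(X=k-1)$, with equality only if both sides are zero.*

**Proof:** We use induction on $k$. The case $k=0$ is clear. For $k\ge1$, write $X=\sum_jB_j$ with $E[B_j]=p_j$, and put $X_j=X-B_j$. Since $E[X_j]>k-1$, the induction hypothesis gives

$$\Pr(X=k-1)=p_j\Pr(X_j=k-2)+(1-p_j)\Pr(X_j=k-1)\le\Pr(X_j=k-1).$$

Counting the successes on the event $\{X=k\}$, we obtain

$$k\Pr(X=k)=\sum_j\Pr(B_j=1,\,X=k)=\sum_jp_j\Pr(X_j=k-1)\ge E[X]\Pr(X=k-1).$$

Both assertions follow, because $E[X]>k$. □

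**Theorem 1.** *Let $X$ be the number of correct votes among $2m-1$ independent votes. If $E[X]>m$, then $\Pr(X\ge m)>1/2$.*

**Proof:** Add $2r$ voters who toss independent fair coins, and let $H_r$ of them be correct. With $Y_r=X+H_r$, the enlarged majority is correct with probability

$$F_r=\Pr(Y_r\ge m+r).$$

The next two coins change the verdict only if it was decided by one vote and both coins oppose it. Therefore

$$F_r-F_{r+1}=\tfrac14\big[\Pr(Y_r=m+r)-\Pr(Y_r=m+r-1)\big]\ge0, \tag{2}$$

where the inequality is Lemma 1, since $E[Y_r]>m+r$. It is strict for $r=m$, because $2m$ coins can bring any value of $X$ up to $2m$, so that $\Pr(Y_m=2m)>0$.

Finally, $\Pr(H_r\ge r)\ge1/2$ by symmetry, and no value of $H_r$ has probability above $\binom{2r}{r}4^{-r}$. Thus

$$F_r\ge\Pr(H_r\ge r+m)\ge\tfrac12-m\binom{2r}{r}4^{-r}\longrightarrow\tfrac12.$$

Hence $\Pr(X\geq m)=F_0>\lim_rF_r\ge1/2$. □

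The next step uses the same agreement identity as [14, Eq. (13)].

**Theorem 2.** *In the model of Section 2, if $\mu_i>m$, then $a_i>1/2$ when $s_i\in\mathcal S_R$, and $a_i<1/2$ when $s_i\in\mathcal S_U$. If $\mu_i<m-1$, both conclusions are reversed.*

**Proof:** Let $M_i=\Pr(y_i=T)$. The values $x_i$ and $y_i$ agree exactly when both are right or both are wrong. By independence, $a_i=p_iM_i+(1-p_i)(1-M_i)$, that is,

$$2a_i-1=(2p_i-1)(2M_i-1). \tag{3}$$

If $\mu_i>m$, Theorem 1 gives $M_i>1/2$. If $\mu_i<m-1$, the number of wrong readings among the other sensors has mean $2m-1-\mu_i>m$. Theorem 1, applied to that number, gives $M_i<1/2$. □

### 4.2 Construction of the Learning Automata

The scheme of [14] gives each sensor $s_i$ an automaton $\mathcal A^i$, specified as follows.

1. *Actions.* There are two actions, $\alpha_0^i$ and $\alpha_1^i$.
2. *Action probabilities.* At time $n$, the action $\alpha_k^i$ is drawn with probability $P_k^i(n)$, using fresh randomness. Both probabilities start at $1/2$.
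3. *Feedback.* The action $\alpha_1^i$ is rewarded when $x_i(n)=y_i(n)$, and $\alpha_0^i$ is rewarded when $x_i(n)\ne y_i(n)$. (See Section 4.3.1 concerning these labels.)
4. *Updates.* The automaton follows the $L_{RI}$ rule with parameter $\theta$.

We analyze a single automaton before turning to the team.

**Lemma 2.** *Let $P(n)$ follow (1), with $0\le b<a\le1$, $0<\lambda<1$ and $P(0)=1/2$. Then $P(n)$ converges almost surely to $0$ or $1$, and*

$$\Pr\big(P(n)\to0\big)\le(b/a)^{1/(2\lambda)}.$$

**Proof:** Fix $w\in(b/a,1)$, and put $V(n)=w^{P(n)/\lambda}$, which lies in $[w^{1/\lambda},1]$. Convexity in $u$ gives $z^u-1\le u(z-1)$ for $z>0$ and $0\le u\le1$. Using this with $z=w$ and with $z=1/w$, and writing $P=P(n)$, we get

$$\begin{aligned}E\left[\frac{V(n+1)}{V(n)}-1\,\Big|\,\text{past}\right]&=aP\,(w^{1-P}-1)+b(1-P)(w^{-P}-1)\\&\le P(1-P)\big[a(w-1)+b(1/w-1)\big]=-c\,P(1-P),\end{aligned}$$

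where $c=(1-w)(a-b/w)>0$. Consequently,

$$E[V(n)]-E[V(n+1)]\ge c\,w^{1/\lambda}\,E\big[P(n)(1-P(n))\big]\ge0. \tag{4}$$

Summing (4) shows that $\sum_nP(n)(1-P(n))$ has finite mean, so its terms tend to $0$ almost surely. A step has length at most $\lambda<1$, so $P(n)$ cannot jump between small neighborhoods of $0$ and $1$. It therefore converges to one of these two points.

On the event $\{P(n)\to0\}$ we have $V(n)\to1$. By bounded convergence and (4), the probability of this event is at most $\lim_nE[V(n)]\le V(0)=w^{1/(2\lambda)}$. Now let $w$ decrease to $b/a$. □

**Theorem 3.** *In the model of Section 2, suppose that $\mu_i>N/2$ for every $i$. In particular, this holds in the two-type model under (T). Let $k(i)=1$ for $s_i\in\mathcal S_R$, and $k(i)=0$ for $s_i\in\mathcal S_U$. Then $\rho_i<1$ for every $i$. For every $\theta\in(0,1)$, the sequence $P^i_{k(i)}(n)$ converges almost surely to $0$ or $1$, and*

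$$\Pr\big(P^i_{k(i)}(n)\to1\big)\ge1-\rho_i^{\,1/(2(1-\theta))}. \tag{5}$$

*Consequently,*

$$\lim_{\theta\to1}\lim_{n\to\infty}P_1^i(n)=1\ \text{ for } s_i\in\mathcal S_R,\qquad \lim_{\theta\to1}\lim_{n\to\infty}P_0^i(n)=1\ \text{ for } s_i\in\mathcal S_U.$$

**Proof:** Whether $x_i(n)=y_i(n)$ depends only on which sensors are correct at time $n$. This is independent of the earlier feedback and of the actions drawn so far. The actions $\alpha_1^i$ and $\alpha_0^i$ thus have the fixed reward probabilities $a_i$ and $1-a_i$. By Theorem 2, the action $\alpha^i_{k(i)}$ has the strictly larger one. Apply Lemma 2, with $b/a=\rho_i$. □

This completes the proof of the main theorem of [14]. By the union bound, the whole partition is correct with probability at least $1-\sum_i\rho_i^{1/(2(1-\theta))}$.

### 4.3 Theoretical Results for the Case Where Lying Prevails

The mirror case needs no further calculation.

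**Theorem 4.** *In the model of Section 2, suppose that $\mu_i<N/2-1$ for every $i$. In particular, this holds in the two-type model under (L). Then the conclusions of Theorem 3 hold with the two actions interchanged.*

**Proof:** By the second part of Theorem 2, the better action is now $\alpha_0^i$ for a reliable sensor, and $\alpha_1^i$ for an unreliable one. Apply Lemma 2 as before. □

#### 4.3.1 Remarks on the Original Statements

Three points matter when comparing these results with the text of [14].

1. Tables 1 and 2 of [14] reward $\alpha_0^i$ for agreement, whereas its Theorems 3 and 6 require $\alpha_1^i$ to be rewarded for agreement. We follow the theorems. The other convention only swaps the names of the actions.

2. Theorem 2 of [14] is printed with "$>0.5$". Its proof establishes "$<0.5$", in agreement with our Theorem 2.

3. Condition (L) is the hypothesis of Theorems 4 and 5 and of Section 4.3.1 in [14]. Theorem 6 there is printed with the weaker hypothesis $(N_R-1)p_R+N_Up_U<N/2-1$. Under that hypothesis, its assertion about reliable sensors still follows from Theorem 2 and Lemma 2, but its assertion about unreliable sensors can fail. For example, take $N_R=N_U=2$, $p_R=0.8$ and $p_U=0.05$, for which the printed hypothesis reads $0.9<1$. A reliable sensor has $M_i=0.0785$, and an unreliable one has $M_i=0.656$. By (3), both have $a_i<1/2$, so all four automata favor the same action. Theorem 4 above is therefore that result with its hypothesis corrected to (L).

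## 5 Numerical Results

To illustrate (5), take $N_R=3$, $N_U=1$, $p_R=0.9$ and $p_U=0.3$. Condition (T) holds, since $2.1>2$. The entries of Table 1 are calculated directly from the model, with $\rho_i$ rounded.

| Sensor | $M_i$ | $a_i$ | $\rho_i$ |
|---|---|---|---|
| Reliable | 0.864 | 0.7912 | 0.2639 |
| Unreliable | 0.972 | 0.3112 | 0.4518 |

Table 1: Majority accuracy, agreement probability and reward ratio for four sensors.

The probability that any of the four automata converges to the wrong action is below $0.023$ for $\theta=0.9$, and below $0.00036$ for $\theta=0.95$.

## 6 Conclusion

We have given a self-contained proof of the identification theorem of Yazidi, Oommen and Goodwin under its original hypotheses. It consists of one induction, the fair-coin identity (2), the agreement identity (3), and one convexity estimate. The same argument covers unequal accuracies and bounds the error for every fixed $\theta$.

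Independence of the errors is used throughout. A natural next question is which kinds of correlation between sensors still allow the fair-coin argument to go through.

## References

[1] P. J. Boland. Majority systems and the Condorcet jury theorem. *The Statistician*, 38(3):181–189, 1989.

[2] J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35(3):1317–1321, 1964.

[3] R. Fokkink, S. Papavassiliou, and C. Pelekis. On the monotonicity of tail probabilities. arXiv:2011.11795, 2021.

[4] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

[5] K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics*, 39(4):1191–1195, 1968.

[6] D. Lamberton, G. Pagès, and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14(3):1424–1454, 2004.

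[7] K. S. Narendra and M. A. L. Thathachar. *Learning Automata: An Introduction*. Prentice-Hall, 1989.

[8] M. F. Norman. On the linear model with two absorbing barriers. *Journal of Mathematical Psychology*, 5:225–241, 1968.

[9] S. M. Samuels. On the number of successes in independent trials. *Annals of Mathematical Statistics*, 36(4):1272–1278, 1965.

[10] H. Shteingart, E. Marom, I. Itkin, G. Shabat, M. Kolomenkin, M. Salhov, and L. Katzir. Majority voting and the Condorcet's jury theorem. arXiv:2002.03153, 2020.

[11] A. Siegel. Median bounds and their application. *Journal of Algorithms*, 38(1):184–236, 2001.

[12] H. Teicher. An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, 26(1):147–149, 1955.

[13] A. Yazidi, H. L. Hammer, K. Samouylov, and E. Herrera-Viedma. Game-theoretic learning for sensor reliability evaluation without knowledge of the ground truth. *IEEE Transactions on Cybernetics*, published online 2020.

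[14] A. Yazidi, B. J. Oommen, and M. Goodwin. On solving the problem of identifying unreliable sensors without a knowledge of the ground truth: The case of stochastic environments. *IEEE Transactions on Cybernetics*, 47(7):1604–1617, 2017.
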